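# Sharp Loss of Weight for the Filtering Equations in Buffered Weighted Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a growth and a coercivity assumption, Sun, Zhou and Yau solve the stochastic Duncan–Mortensen–Zakai (DMZ) and Kushner–Stratonovich equations for data in a weighted space $L^2(w)$. The solution is continuous in a space with an exponentially smaller weight. Under the same assumptions we determine how small this loss, or buffer, can be. For buffers $\ell$ obeying a bound on $\nabla\log\ell$, we give necessary and sufficient conditions for continuity in $L^2(w/\ell)$. For polynomial systems the answer depends on an explicit constant $\gamma_*$. A buffer of order $(\log|x|)^s$, $s>0$, works almost surely for each datum if and only if $s>\gamma_*-1$. It works almost surely for all data at once if and only if $s>\gamma_*$. Whenever $\gamma_*>1$, some smooth prior in $L^2(w)$ produces a filter that is almost surely unbounded in $L^2(w)$ as $t\downarrow0$. This already happens for scalar Kalman–Bucy models. We also prove that the direct mean-square energy estimate for the DMZ equation holds exactly when $\gamma_*<1$, and that the critical moment of the solution operator is $2/\gamma_*$.

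## 1. Introduction

Consider the filtering model
$$
dX_t=f(X_t)\,dt+dW_t,\qquad dY_t=h(X_t)\,dt+dW'_t,\qquad Y_0=0,\quad t\in[0,T],
\tag{1.1}
$$
with signal in $\mathbb R^n$ and observation in $\mathbb R^m$. The Brownian motions $W,W'$ and the initial state $X_0\sim\pi_0$ are independent. With $L=\frac12\Delta+f\cdot\nabla$, the DMZ equation for the unnormalized conditional density is
$$
d\sigma_t=L^*\sigma_t\,dt+\sigma_t\,h\cdot dY_t .
\tag{1.2}
$$
The normalization $\pi_t=\sigma_t/\int\sigma_t$ solves the Kushner–Stratonovich equation. The gauge transformation $u_t=e^{-Y_t\cdot h}\sigma_t$ of Clark and Davis [4, 6] gives the robust DMZ equation
$$
\partial_tu=e^{-Y_t\cdot h}L^*(e^{Y_t\cdot h}u)-\tfrac12|h|^2u,\qquad u_0=\sigma_0 .
\tag{1.3}
$$

For bounded coefficients, the variational theory [10, 11] produces a solution of (1.2) that is continuous in the Hilbert space containing its initial value. Unbounded sensors have been treated by first removing the multiplicative noise. See Baras, Blankenship and Hopkins [1], Yau and Yau [16], and, for the Kalman–Bucy filter, Krylov [9].

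Sun, Zhou and Yau [14] allow coefficients of polynomial order $p\ge1$. They work in
$$
H_{\eta,p}=L^2(w\,dx),\qquad w=e^U,\qquad U=2\eta\langle x\rangle^{p+1},\qquad \langle x\rangle=(1+|x|^2)^{1/2}.
$$
Under assumptions (A1) and (A2), recalled below, they show that data in $H_{\eta,p}$ give $\sigma\in C([0,T];H_{\eta',p})$ for all $\eta'<\eta$. They call the larger space *buffered*, and they leave open the problem of a direct energy estimate for (1.2).

This paper determines how far the buffer can be reduced under the same assumptions. Put
$$
G=|h|^2-f\cdot\nabla U-\tfrac14|\nabla U|^2,\qquad \gamma=\frac{2|h|^2}{G},\qquad \gamma_*=\limsup_{|x|\to\infty}\gamma(x).
\tag{1.4}
$$
We ask for which $\ell\ge1$ with $|\nabla\log\ell|\le C\langle x\rangle^{p-1}$ the solution is continuous in $L^2(w/\ell)$. The question has three versions, depending on the order of the quantifiers. Theorems 4.2 and 4.3 give a necessary and sufficient condition for each. For polynomial $f$ and $h$ they yield the following table, in which $s>0$.

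| Continuity is required | Buffer | Exact condition |
|---|---|---|
| for every continuous path and every datum | $\ell$ | $\lvert h\rvert\le C(1+\log\ell)$ |
| almost surely, for all data at once | $\log^s(e+\lvert x\rvert)$ | $s>\gamma_*$ |
| for each datum, almost surely | $\log^s(e+\lvert x\rvert)$ | $s>\gamma_*-1$ |
| for each datum, almost surely | none | $\gamma_*\le1$ |

So for almost every path, a power of $\log|x|$ replaces the loss $e^{2(\eta-\eta')\langle x\rangle^{p+1}}$ of [14], and the power cannot be lowered. For a scalar observation and a radial nondecreasing buffer, the two middle rows refine to exact integral tests.

The reason is that, for a short time, (1.2) multiplies the weighted energy near a distant point $x$ by about
$$
\mathcal E_t(x)=\exp\big(2Y_t\cdot h(x)-tG(x)\big).
$$
This is the $\gamma(x)$-th power of an exponential martingale. Its maximum has a heavy tail, and points at very different distances respond to nearly independent parts of $Y$.

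The closest earlier use of this mechanism that we know is by Brzeźniak and Veraar [3]. They study an equation that is diagonalized by the Fourier transform, with modes of the same form. Their sharp condition for $r$-th moments is the analogue of the condition $r<2/\gamma_*$ in Theorem 3.1. Equation (1.2) is not diagonal, and our main results concern almost sure behaviour. We know of no earlier criterion of this kind, even for their equation.

Linear stochastic equations without a flow of bounded operators go back to Skorohod [13]. Unbounded paths arising from additive noise were recently constructed in [15]. Our series criterion is in the spirit of Kolmogorov's test [8] and of Wiener's criterion for the heat equation [7]. The proofs use exponential weights as in Davies [5] and the method of mixtures of Robbins and Siegmund [12].

Section 2 compares the solution operator with multiplication by $\mathcal E_t^{1/2}$. Section 3 treats energy estimates, and Section 4 characterizes the admissible buffers. Section 5 gives explicit conditions and examples, and Section 6 concludes. A lemma on exponential martingales is proved in the Appendix.

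## 2. Two-sided estimates in the weighted variational framework

### 2.1. Weighted spaces and assumptions

Fix $\eta>0$ and $p\ge1$. Write $H=H_{\eta,p}$, with norm $\|\cdot\|$. Let $V=V_{\eta,p}$ be the space with norm $\|v\|_V^2=\|\nabla v\|^2+\|\langle x\rangle^pv\|^2$. For a positive function $\ell$, put
$$
H^\ell=L^2(w\ell^{-1}dx),\qquad \|v\|_\ell^2=\int v^2\,w\,\ell^{-1}dx .
$$
Throughout the paper $f\in C^1$, $h\in C^2$, and the two assumptions of [14] hold.

**(A1)** $|f|+|h|\le C\langle x\rangle^p$, $\ |\nabla f|+|\nabla h|\le C\langle x\rangle^{p-1}$, and $|\Delta h|\le C\langle x\rangle^{2p-1}$.

**(A2)** For some $\beta>0$,
$$
-\tfrac12\operatorname{div}f-\tfrac12|h|^2+\tfrac12f\cdot\nabla U+\tfrac14|\nabla U|^2+\tfrac14\Delta U\le C-\beta\langle x\rangle^{2p}.
$$

The left side of (A2) is $-\frac12G+\frac18|\nabla U|^2+O(\langle x\rangle^{p-1})$. Hence, for some $R_0\ge2$,
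$$
G\ge\beta\langle x\rangle^{2p}\ \text{ for }|x|\ge R_0,\qquad |G|\le C\langle x\rangle^{2p},\qquad|\nabla G|\le C\langle x\rangle^{2p-1}.
\tag{2.1}
$$
In particular $\gamma$ is bounded on $\{|x|\ge R_0\}$, and $0\le\gamma_*<\infty$.

All observation paths are continuous and start at $0$. Probabilities and expectations refer to Wiener measure, with $Y$ extended to $[0,\infty)$. If the signal does not explode, the law of the observation in (1.1) is equivalent to Wiener measure on $[0,T]$. Almost sure statements then hold in the model as well.

**Theorem 2.1** ([14, Theorems 3.1 and 4.1]). *For every path $Y$ and every $\sigma_0\in H$, equation (1.3) has a unique solution $u\in L^2(0,T;V)\cap C([0,T];H)$ with $\partial_tu\in L^2(0,T;V')$. It satisfies $\sup_t\|u_t\|\le C_Y\|\sigma_0\|$. If $\sigma_0$ is a probability density, then $u_t\ge0$ and $u_t\neq0$. Almost surely, $\sigma_t=e^{Y_t\cdot h}u_t$ solves (1.2) weakly and lies in $C([0,T];H_{\eta',p})$ for $0<\eta'<\eta$.*

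We write $S_t\sigma_0=\sigma_t$. For a probability density, the mass $\int\sigma_t$ is almost surely positive and continuous. Thus $\pi$ is continuous or bounded in $H^\ell$ exactly when $\sigma$ is.

Multiplication by $e^{U/2}$ maps $H$ onto $L^2$, and maps $V$ isomorphically onto $\mathcal V=\{z\in H^1(\mathbb R^n):\langle x\rangle^pz\in L^2\}$. Put $z=e^{U/2}u$ and $\Phi=U/2-Y_s\cdot h$. Then $\sigma_s^2w=z_s^2e^{2Y_s\cdot h}$, and (1.3) becomes
$$
\partial_sz=\tfrac12\Delta z-\operatorname{div}(Bz)+qz,
\tag{2.2}
$$
where
$$
B=f+\nabla\Phi,\qquad q=\tfrac12|\nabla\Phi|^2+\tfrac12\Delta\Phi+f\cdot\nabla\Phi-\tfrac12|h|^2 .
$$

### 2.2. The upper estimate

For a function $\Psi(s,x)$, define
$$
\mathcal R[\Psi]=2\partial_s\Psi-G-\operatorname{div}f+(2f+\nabla U)\cdot v+|v|^2,\qquad v=\nabla(\Psi-Y_s\cdot h).
$$

**Lemma 2.2.** *Let $\Psi$ be locally Lipschitz on $[0,t]\times\mathbb R^n$, with $|\nabla\Psi|^2+|\partial_s\Psi|\le C\langle x\rangle^{2p}$. Suppose that $\mathcal R[\Psi]\le\Lambda(s)$ a.e., where $0\le\Lambda\in L^1(0,t)$. Then*
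$$
\int z_t^2e^{2\Psi(t,\cdot)}dx\le e^{\int_0^t\Lambda}\int z_0^2e^{2\Psi(0,\cdot)}dx .
$$

*Proof.* Suppose first that $\Psi$ is bounded. Then $\zeta=e^\Psi z$ belongs to $L^2(0,t;\mathcal V)$ and $\partial_s\zeta\in L^2(0,t;\mathcal V')$. By (2.2),
$$
\frac d{ds}\int\zeta^2=-\int|\nabla\zeta|^2+\int\big(2\partial_s\Psi+|\nabla\Psi|^2+2B\cdot\nabla\Psi-\operatorname{div}B+2q\big)\zeta^2 .
$$
The bracket equals
$$
2\partial_s\Psi+|\nabla(\Phi+\Psi)|^2+2f\cdot\nabla(\Phi+\Psi)-\operatorname{div}f-|h|^2=\mathcal R[\Psi],
$$
so Gronwall's inequality applies.

In general we may assume that the right side of the claim is finite. Let $\Psi_N$ be $\Psi$ truncated at $\pm N$. Almost everywhere, $\mathcal R[\Psi_N]=\mathcal R[\Psi]$ on $\{|\Psi|<N\}$, and $\mathcal R[\Psi_N]=\mathcal R[0]\le C_Y$ elsewhere, by (2.1). Since $e^{2\Psi_N}\le1+e^{2\Psi}$, the bounded case and Fatou's lemma give $\sup_s\int z_s^2e^{2\Psi}<\infty$.

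The truncated region therefore contributes at most $C_Y\iint_{|\Psi|\ge N}z^2(1+e^{2\Psi})$ to the integrated energy inequality for $\Psi_N$. This tends to zero, and the claim follows as $N\to\infty$. ∎

**Proposition 2.3.** *Let $\ell>0$ be locally Lipschitz with*
$$
|\nabla\log\ell|\le C\langle x\rangle^{p-1}.
\tag{2.3}
$$
*For each path $Y$ there are constants $C,D$ such that, for all $t\le T$ and $\sigma_0\in H$,*
$$
\|S_t\sigma_0\|_\ell^2\le C\int\sigma_0^2\,\frac w\ell\,\max\big\{1,\ \mathcal E_t(x)e^{Dt\langle x\rangle^{2p-1}}\big\}\,dx .
\tag{2.4}
$$

*Proof.* Given $D\ge1$, use (2.1) to choose $D'\ge0$ such that
$$
\tilde G:=G-D\langle x\rangle^{2p-1}+D'\ge\tfrac\beta2\langle x\rangle^{2p}\quad\text{on }\mathbb R^n .
$$
Set
$$
2\Psi(s,x)=\max\{0,\ 2Y_t\cdot h(x)-(t-s)\tilde G(x)\}-\log\ell(x).
$$
Where the maximum is positive, $t-s\le C\langle x\rangle^{-p}$. Where $\langle x\rangle\ge D$, we have $|\nabla\tilde G|\le C\langle x\rangle^{2p-1}$. Neither constant depends on $D$ or $t$.

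On $\{\langle x\rangle\ge D\}$ it follows that $|v|\le C\langle x\rangle^{p-1}$. Since $2\partial_s\Psi\le\tilde G$, on this set
$$
\mathcal R[\Psi]\le D'-D\langle x\rangle^{2p-1}+C_1\langle x\rangle^{2p-1},
$$
with $C_1$ independent of $D$ and $t$. Take $D=\max(1,C_1)$. On the remaining ball, $\mathcal R[\Psi]$ is bounded uniformly in $s$ and $t$. So Lemma 2.2 applies with a constant $\Lambda$. It gives (2.4), because $e^{2\Psi(t,\cdot)}\ge e^{2Y_t\cdot h}/\ell$. ∎

A buffer can therefore be needed only at time zero.

**Corollary 2.4.** *Fix a path $Y$, and let $\ell\ge1$.*

1. *For every $\sigma_0\in H$, we have $\sigma\in C((0,T];H)$.*
2. *If $\sup_{t\le T}\|S_t(\sigma_0\mathbf 1_{|x|>R})\|_\ell\to0$ as $R\to\infty$, then $\sigma\in C([0,T];H^\ell)$.*
3. *If $\sup_{t\le T}\|S_t\|_{H\to H^\ell}$ is finite, then $\sigma\in C([0,T];H^\ell)$ for all $\sigma_0\in H$. Otherwise, some probability density $\sigma_0\in H$ has $\limsup_{t\downarrow0}\|\sigma_t\|_\ell=\infty$.*

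*Proof.* Every solution is continuous in $L^2_{\rm loc}$. If $\sigma_0$ has compact support, (2.4) with $\langle x\rangle^{-1}$ in place of $\ell$ bounds $\int\sigma_t^2w\langle x\rangle$ uniformly in $t$. Hence $\sigma\in C([0,T];H)$ for such data. Approximation gives (2) and the first half of (3).

By (2.4) and (2.1), $\|S_t\|_{H\to H}$ is bounded on $[t_0,T]$ for each $t_0>0$, which gives (1). For the second half of (3), apply the uniform boundedness principle, pass to the positive or negative part of the resulting datum, and normalize. This is possible because $H\subset L^1$. ∎

### 2.3. The lower estimate

**Proposition 2.5.** *There are $R_1\ge R_0$, $\tau_0>0$ and, for each $|x|\ge R_1$, a nonnegative $\varphi_x\in C_c^\infty$ with the following properties. It is supported within distance $1$ of $x$, and $\|\varphi_x\|=1$. For every $\ell$ satisfying (2.3) there is $c>0$ such that*
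$$
\|S_t\varphi_x\|_\ell^2\ge c\,\frac{\mathcal E_t(x)}{\ell(x)}\qquad\text{whenever}\quad t\le\tau(x):=\tau_0|x|^{1-2p}\quad\text{and}\quad\sup_{s\le t}|Y_s|\le1 .
\tag{2.5}
$$

*Proof.* Let $R=|x|$ be large and put $\rho=R^{1-p}\le1$. On the ball $\mathcal O=\{y:|y-x|<2\rho\}$, both $h$ and $\log\ell$ oscillate by at most a constant. For $|Y_s|\le1$, (A1) and (2.1) give
$$
|B|\le CR^p,\qquad q\ge-\tfrac12G(x)-CR^{2p-1}\qquad\text{on }\mathcal O .
$$
Define
$$
\theta(s,y)=1-\frac{|y-x|^2}{\rho^2}+\frac s{\tau(x)},\qquad\psi=\theta_+^3 .
$$
For $s\le\tau(x)$, the function $\psi$ is $C^2$, bounded by $8$, and supported in $\mathcal O$. If $\tau_0$ is small enough, then on $\mathcal O$
$$
(\partial_s+\tfrac12\Delta+B\cdot\nabla)\theta\ge\tau_0^{-1}R^{2p-1}-nR^{2p-2}-CR^{2p-1}\ge0 .
$$
As $\psi$ is a convex nondecreasing function of $\theta$, also $(\partial_s+\frac12\Delta+B\cdot\nabla)\psi\ge0$. We take $R_1$ large enough that $\tau(x)\le T$.

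Fix a smooth $\chi\ge0$ supported in $\{|y|<1/2\}$ with $\|\chi\|_{L^2}=1$. Set $z_0(y)=\rho^{-n/2}\chi((y-x)/\rho)$ and $\varphi_x=e^{-U/2}z_0$. The solution $z$ is nonnegative, so testing (2.2) against $\psi$ gives
$$
\frac d{ds}\int z\psi\ge-\big(\tfrac12G(x)+CR^{2p-1}\big)\int z\psi .
$$
Thus $\int z_t\psi_t\ge c\rho^{n/2}e^{-tG(x)/2}$ for $t\le\tau(x)$. By Cauchy–Schwarz, $\int_{\mathcal O}z_t^2\ge ce^{-tG(x)}$. Now use $\sigma_t^2w=z_t^2e^{2Y_t\cdot h}$ and the bounds on the oscillation of $h$ and $\log\ell$. ∎

For Brownian paths, only the times $t\le\tau(x)$ matter.

**Lemma 2.6.** *Let $\ell$ satisfy (2.3). Almost surely, $\mathcal E_t(x)\le1$ for all sufficiently large $|x|$ and all $t\ge\tau(x)$. Moreover, almost surely, for all $t\le T$ and $\sigma_0\in H$,*
$$
\|S_t\sigma_0\|_\ell^2\le C_Y\int\sigma_0^2\,\frac w\ell\,(1+\mathcal E_t)\,dx .
\tag{2.6}
$$

*Proof.* By time inversion and the law of the iterated logarithm, $\sup_{t\ge s}|Y_t|/t\le s^{-1/2}\log(1/s)$ for all small $s$. For large $|x|$ and $t\ge\tau(x)$, this and (2.1) give
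$$
2|Y_t\cdot h(x)|+Dt\langle x\rangle^{2p-1}\le Ct|x|^{2p-1/2}\log|x|\le tG(x).
$$
This proves the first claim, and shows that the maximum in (2.4) equals $1$ for these $(t,x)$. For all other $(t,x)$ with $t\le T$, the quantity $t\langle x\rangle^{2p-1}$ is bounded. ∎

Finally we introduce the martingales. For $b\in\mathbb R^m$ let
$$
M_b(t)=e^{b\cdot Y_t-|b|^2t/2},\qquad\xi(b)=\sup_{t\ge0}\log M_b(t).
$$
For $b\ne0$, optional stopping gives $\mathbb P(\xi(b)\ge\lambda)=e^{-\lambda}$ for $\lambda\ge0$. If $|x|\ge R_0$ and $h(x)\neq0$, put $b(x)=2h(x)/\gamma(x)$. Then
$$
\mathcal E_t(x)=M_{b(x)}(t)^{\gamma(x)},\qquad|b(x)|^2=\frac{2G(x)}{\gamma(x)}\ge c|x|^{2p}.
\tag{2.7}
$$

## 3. Sharp energy estimates for the stochastic DMZ equation

The energy bound for $u$ in [14] contains the factor $\exp(C\int_0^T|Y_s|^{2p}ds)$, which has no positive moments when $p>1$. The next theorem estimates $\sigma$ itself, without a buffer. Here $\|S_t\|$ is the operator norm on $H$.

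**Theorem 3.1.** *Assume (A1) and (A2).*

1. *For every $\gamma'>\gamma_*$ there is $C$ such that, for every path $Y$, every $t\le T$ and every $g\in H^1(0,t;\mathbb R^m)$ with $g_0=0$ and $g_t=Y_t$,*
$$
\|S_t\|^2\le\exp\int_0^t\Big(\frac{\gamma'}2|\dot g_s|^2+C|g_s-Y_s|^{2p}+C\Big)ds .
$$
2. *Let $r>0$. If $r\gamma_*<2$, then $\sup_{t\le T}\mathbb E\|S_t\|^r<\infty$. If $r\gamma_*>2$, then $\sup_{t\le T}\sup_{\|\sigma_0\|=1}\mathbb E\|\sigma_t\|^r=\infty$.*
3. *The estimate*
$$
\mathbb E\sup_{t\le T}\|\sigma_t\|^2+\mathbb E\int_0^T\|\sigma_t\|_V^2\,dt\le C\|\sigma_0\|^2\qquad(\sigma_0\in H)
\tag{3.1}
$$
*holds if and only if $\gamma_*<1$.*

*Proof.* **Part (1).** By approximation we may take $g$ Lipschitz. Put $\Psi=g_s\cdot h$. We have $2\dot g\cdot h\le\frac{\gamma'}2|\dot g|^2+\frac2{\gamma'}|h|^2$, and (2.1) gives $\frac2{\gamma'}|h|^2-G\le C-c\langle x\rangle^{2p}$. Also $|v|\le C\langle x\rangle^{p-1}|g_s-Y_s|$. Young's inequality yields
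$$
\mathcal R[\Psi]\le\tfrac{\gamma'}2|\dot g_s|^2+C|g_s-Y_s|^{2p}+C,
$$
and Lemma 2.2 applies.

**The upper bound in (2).** Choose $\gamma'>\gamma_*$ with $r\gamma'<2$. With $g$ and $C$ as in (1), define
$$
F_t(Y)=\inf_g\Big(\int_0^t\big(|\dot g_s|^2+\tfrac{2C}{\gamma'}|g_s-Y_s|^{2p}\big)ds\Big)^{1/2}.
$$
Then $\|S_t\|\le e^{CT/2}e^{\gamma'F_t^2/4}$. The functional $F_t$ is upper semicontinuous. Replacing $g$ by $g+k$ shows that $|F_t(Y+k)-F_t(Y)|\le\|\dot k\|_{L^2}$ for every Cameron–Martin path $k$.

The choice $g_s=sY_t/t$ gives $\sup_{t\le T}\mathbb EF_t^2<\infty$. So there is $a$ with $\mathbb P(F_t\le a)\ge\frac12$ for all $t$. The Gaussian isoperimetric inequality [2] now gives $\mathbb P(F_t>a+\lambda)\le e^{-\lambda^2/2}$. Since $r\gamma'/4<1/2$, the moments are uniformly bounded.

**Sufficiency in (3).** For $\phi\in V$ and $\zeta=e^{U/2}\phi$,
$$
2\langle L^*\phi,\phi\rangle_{V',V}+\|h\phi\|^2=-\int|\nabla\zeta|^2+\int(2|h|^2-G-\operatorname{div}f)\zeta^2 .
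$$
If $\gamma_*<1$, this is at most $C\|\phi\|^2-c\|\phi\|_V^2$. The maps $L^*:V\to V'$ and $h:V\to H^m$ are bounded. Under these conditions the variational theorem [10, 11] provides a continuous $H$-valued solution $\tilde\sigma$ of (1.2) satisfying (3.1).

It remains to identify $\tilde\sigma$. Choose $\eta'<\eta$ so close to $\eta$ that (A2) still holds. By Itô's product rule, $e^{-Y\cdot h}\tilde\sigma$ solves (1.3) in distributions. It belongs to $L^2(0,T;V_{\eta',p})\cap C([0,T];H_{\eta',p})$, so the equation places its time derivative in $L^2(0,T;V'_{\eta',p})$. The same is true of $u$. Uniqueness in Theorem 2.1, with $\eta'$ in place of $\eta$, gives $\tilde\sigma=\sigma$.

**The lower bounds in (2) and (3).** Take $|x_i|\to\infty$ with $\gamma(x_i)\to\gamma_*>0$. Fix $A>0$ and put $t_i=A/|b(x_i)|^2$. By (2.7), $t_i\le\tau(x_i)$ for large $i$.

After rotation and Brownian scaling, $M_{b(x_i)}$ on $[0,t_i]$ becomes $\exp(\tilde Y^1_a-a/2)$ on $[0,A]$, where $\tilde Y$ is a Brownian motion. The restriction on $Y$ in (2.5) becomes $\sup_{a\le A}|\tilde Y_a|\le|b(x_i)|$. With $\alpha=r\gamma_*/2$, Fatou's lemma gives
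$$
\liminf_i\mathbb E\|S_{t_i}\varphi_{x_i}\|^r\ge c\,e^{A\alpha(\alpha-1)/2},
$$
$$
\liminf_i\mathbb E\sup_{t\le T}\|S_t\varphi_{x_i}\|^2\ge c\,\mathbb E\sup_{a\le A}e^{\gamma_*(\tilde Y^1_a-a/2)},
$$
where $c$ does not depend on $A$. Let $A\to\infty$. The first bound diverges if $\alpha>1$. The second tends to $c\int_0^\infty e^{(\gamma_*-1)\lambda}d\lambda$, which is infinite if $\gamma_*\ge1$. ∎

## 4. The buffered spaces: necessary and sufficient conditions

**Definition 4.1.** A *buffer* is a locally Lipschitz function $\ell\ge1$ satisfying (2.3). We consider three properties of a buffer.

- $(\mathrm P_{\rm all})$: for every path and every $\sigma_0\in H$, we have $\sigma\in C([0,T];H^\ell)$.
- $(\mathrm P_0)$: for almost every path, $\sigma\in C([0,T];H^\ell)$ for all $\sigma_0\in H$.
- $(\mathrm P_1)$: for each $\sigma_0\in H$, almost surely $\sigma\in C([0,T];H^\ell)$.

Each property implies the next.

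### 4.1. All continuous observation paths

**Theorem 4.2.** *Assume (A1) and (A2). A buffer has property $(\mathrm P_{\rm all})$ if and only if $|h|\le K(1+\log\ell)$ for some constant $K$.*

*Proof.* Suppose that the inequality holds. For small $t$ we have $2K|Y_t|\le1$, so $e^{2Y_t\cdot h}\le e\ell$ and $\|\sigma_t\|_\ell^2\le e\|u_t\|^2$. Corollary 2.4(3) gives $(\mathrm P_{\rm all})$.

Otherwise choose $x_i$ with $|x_i|$ strictly increasing to infinity and $|h(x_i)|\ge i^2(1+\log\ell(x_i))$. Put $t_i=|x_i|^{-2p}$. Define $Y_{t_i}=h(x_i)/(i|h(x_i)|)$, interpolate linearly, and keep $Y$ constant after $t_1$. This path is continuous, starts at $0$, and satisfies $|Y|\le1$. Since $t_iG(x_i)$ is bounded, (2.5) gives, for large $i$,
$$
\|S_{t_i}\varphi_{x_i}\|_\ell^2\ge c\,\ell(x_i)^{-1}e^{2i(1+\log\ell(x_i))}\to\infty .
$$
By Corollary 2.4(3), $(\mathrm P_{\rm all})$ fails. ∎

### 4.2. Almost every observation path

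For nonzero $b,b'\in\mathbb R^m$ put
$$
\delta(b,b')=\frac{|b-b'|}{|b|+|b'|}.
$$
Call a set *$k$-separated* if its distinct points satisfy $\delta\ge1/(3\sqrt k)$. Let $N_k(\Gamma)$ be the supremum of the cardinalities of the $k$-separated subsets of $\Gamma$. It is subadditive in $\Gamma$. Comparing volumes gives
$$
N_k(\{a\le|b|\le2a\})\le Ck^{m/2}\qquad(a>0).
\tag{4.1}
$$
For $j\in\{0,1\}$, $\kappa\ge1$ and integers $k\ge1$, define
$$
\Gamma_k^j(\kappa)=\big\{b(x):\ |x|\ge R_0,\ \ \kappa+\log\ell(x)<k(\gamma(x)-j)\big\}.
$$
The defining inequality forces $\gamma(x)>1/k$. So $b(x)$ is defined, and $c\le|b(x)|\le C\sqrt k\,|x|^p$ by (2.7). Together with (4.1), this shows that for $R\ge2$,
$$
\text{the points with }|x|\le R\text{ contribute at most }Ck^{m/2}\log(kR)\text{ to }N_k(\Gamma_k^j(\kappa)).
\tag{4.2}
$$

**Theorem 4.3.** *Assume (A1) and (A2). Let $\ell$ be a buffer and let $j\in\{0,1\}$. Then $(\mathrm P_j)$ holds if and only if*
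$$
\sum_{k\ge1}e^{-k}N_k\big(\Gamma_k^j(\kappa)\big)<\infty\quad\text{for some }\kappa\ge1 .
\tag{4.3}
$$
*If (4.3) fails for $j=1$, there is a deterministic, smooth, strictly positive probability density $\pi_0\in H$ such that, almost surely,*
$$
\limsup_{t\downarrow0}\|\sigma_t\|_\ell=\limsup_{t\downarrow0}\|\pi_t\|_\ell=\infty .
\tag{4.4}
$$
*If (4.3) fails for $j=0$, then for almost every path, (4.4) holds for some probability density in $H$ depending on the path.*

*Proof.* **Step 1: a uniform bound from (4.3).** Choose a maximal $k$-separated subset of $\Gamma_k^j(\kappa)$. Every point $b'$ of $\Gamma_k^j(\kappa)$ satisfies $\delta(b,b')<1/(3\sqrt k)$ for some $b$ in this subset. By Lemma A.1(1) and the Borel–Cantelli lemma, there is almost surely $k_0\ge1$ such that
$$
\xi\le k\ \text{ on }\Gamma_k^j(\kappa)\qquad\text{for all }k\ge k_0 .
$$
Let $|x|\ge R_0$ and $\gamma(x)>j$. Take the least $k\ge k_0$ with $\kappa+\log\ell(x)<k(\gamma(x)-j)$. By minimality,
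$$
(\gamma(x)-j)\,\xi(b(x))\le(\gamma(x)-j)\,k\le\kappa+\log\ell(x)+k_0\gamma(x).
$$
Since $\gamma$ is bounded, we obtain, for all such $x$ and all $t\ge0$,
$$
M_{b(x)}(t)^{\gamma(x)-j}\le C_Y\,\ell(x).
\tag{4.5}
$$

**Step 2: sufficiency for $j=0$.** By (2.7) and (4.5), $\mathcal E_t(x)\le C_Y\ell(x)$ when $|x|\ge R_0$ and $h(x)\ne0$. At all other points $\mathcal E_t(x)$ is uniformly bounded for $t\le T$. Now (2.6) and Corollary 2.4(3) give $(\mathrm P_0)$.

**Step 3: sufficiency for $j=1$.** Here we keep one factor of the martingale and integrate it against the datum. For $|x|\ge R_0$, put $a(x)=b(x)$ if $\gamma(x)>1$, and $a(x)=2h(x)$ otherwise. Then
$$
\mathcal E_t(x)/\ell(x)\le C_YM_{a(x)}(t).
$$
This follows from (4.5) in the first case and from $G\ge2|h|^2$ in the second. By (2.6), for $R\ge R_0$,
$$
\sup_{t\le T}\|S_t(\sigma_0\mathbf 1_{|x|>R})\|_\ell^2\le C_YZ_R,\qquad Z_R=\sup_{t\le T}\int_{|x|>R}\sigma_0^2w\,\big(1+M_{a(x)}(t)\big)dx .
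$$
The integral is an increasing limit of nonnegative continuous martingales. The maximal inequality gives
$$
\mathbb P(Z_R>\varepsilon)\le2\varepsilon^{-1}\|\sigma_0\mathbf 1_{|x|>R}\|^2 .
$$
As $Z_R$ decreases in $R$, it tends to zero almost surely. Corollary 2.4(2) gives $(\mathrm P_1)$.

**Step 4: crossings when (4.3) fails.** Fix $i\ge1$ and take $\kappa=2i$. By (4.2), the series still diverges if we use only points with $|x|>R_1+i$. We can therefore choose a finite family $J_i$ of pairs $(x,k)$ such that
$$
|x|>R_1+i,\qquad e^{k(\gamma(x)-j)}>e^{2i}\ell(x),\qquad1\le\sum_{(x,k)\in J_i}e^{-k}\le2,
\tag{4.6}
$$
and such that, for each $k$, the corresponding points $b(x)$ are distinct and $k$-separated.

Let $A_i$ be the event that $\xi(b(x))\ge k$ for some $(x,k)\in J_i$. Lemma A.1(3) gives $\mathbb P(A_i)\ge c_m$, and hence $\mathbb P(\limsup A_i)\ge c_m$.

Let $A_i'$ be the event that $M_{b(x)}(t)\ge e^k$ for some $(x,k)\in J_i$ and some $t\le\tau(x)$. By Lemma 2.6, almost surely the indicators of $A_i$ and $A_i'$ agree for all large $i$. The event $\limsup A'_i$ belongs to the germ $\sigma$-field at time zero. By Blumenthal's zero–one law, it has probability one.

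Consequently, almost surely, for infinitely many $i$ there are $(x,k)\in J_i$ and $t_i\le\tau(x)$ for which (2.5), (2.7) and (4.6) give
$$
\|S_{t_i}\varphi_x\|_\ell^2\ge c\,\frac{e^{k\gamma(x)}}{\ell(x)}\ge c\,e^{2i+jk}.
\tag{4.7}
$$
The restriction on $Y$ in (2.5) holds for large $i$, because $t_i\to0$. For $j=0$, Corollary 2.4(3) now completes the proof.

**Step 5: a single prior for $j=1$.** Define
$$
\sigma_0=\Big(e^{-2U}+\sum_{i\ge1}e^{-i}\sum_{(x,k)\in J_i}e^{-k}\varphi_x^2\Big)^{1/2}.
$$
The sum is locally finite, so $\sigma_0$ is smooth and strictly positive. By (4.6), $\sigma_0\in H$. For $(x,k)\in J_i$ we have $\sigma_0\ge e^{-(i+k)/2}\varphi_x$.

Since $S_t$ preserves order, (4.7) shows that almost surely $\|S_{t_i}\sigma_0\|_\ell^2\ge ce^i$ for infinitely many $i$. Dividing $\sigma_0$ by its integral gives the required prior. ∎

## 5. Explicit conditions and examples

Write $\ell_s(x)=\log^s(e+|x|)$ for $s\ge0$. This is a buffer. The first consequence needs no further assumption on the system.

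**Corollary 5.1.** *Assume (A1) and (A2), and let $j\in\{0,1\}$. If $s>\gamma_*-j$, then $\ell_s$ has property $(\mathrm P_j)$. If $\gamma_*>j$, then $\ell\equiv1$ does not. In particular, if $\gamma_*>1$, then (4.4) holds almost surely in the norm of $H$ for some smooth positive prior in $H$.*

*Proof.* Choose $\vartheta\in(0,1)$ such that $\gamma-j\le\vartheta s$ outside a ball. A point outside this ball that contributes to $\Gamma_k^j(1)$ satisfies $\log(e+|x|)<e^{\vartheta k}$. By (4.2), $N_k(\Gamma_k^j(1))\le Ck^{m/2}e^{\vartheta k}$, so (4.3) holds.

If $\gamma_*>j$ and $\ell\equiv1$, then for each $\kappa$ the set $\Gamma_k^j(\kappa)$ is unbounded for large $k$, by (2.7). Hence $N_k(\Gamma_k^j(\kappa))=\infty$. ∎

Now suppose that, as $|x|\to\infty$,
$$
f=f_p+O(|x|^{p-1}),\qquad h=h_p+O(|x|^{p-1}),
\tag{5.1}
$$
where $f_p$ and $h_p$ are continuous and positively homogeneous of degree $p$. This includes every polynomial system satisfying (A1) and (A2). With $\nu=\eta(p+1)$, we have $\nabla U=2\nu|x|^{p-1}x+O(|x|^{p-2})$. Therefore, uniformly over unit vectors $\omega$,
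$$
\gamma(r\omega)=\frac{2|h_p(\omega)|^2}{|h_p(\omega)|^2-2\nu\,\omega\cdot f_p(\omega)-\nu^2}+O(1/r).
\tag{5.2}
$$
The denominator is at least $\beta$ by (2.1), and $\gamma_*$ is the maximum of this quotient on the sphere.

**Theorem 5.2.** *Assume (A1), (A2) and (5.1). Let $j\in\{0,1\}$ and $d=\gamma_*-j$. If $d\le0$, then $\ell\equiv1$ has property $(\mathrm P_j)$. If $d>0$, let $\ell=\ell(|x|)$ be a radial nondecreasing buffer, and put*
$$
I_\mu=\int_1^\infty\frac{(1+\log\ell(r))^{\mu/2}}{\ell(r)^{1/d}}\,\frac{dr}r .
$$
*Then*
$$
I_m<\infty\ \Longrightarrow\ (\mathrm P_j)\ \Longrightarrow\ I_1<\infty .
$$
*In particular, for $d>0$ and every $m$, the buffer $\ell_s$ has property $(\mathrm P_j)$ if and only if $s>d$. For $d>0$ and $m=1$, property $(\mathrm P_j)$ is equivalent to $I_1<\infty$.*

*Proof.* By (5.2), $\gamma(x)-j\le d+C_2/|x|$ for some $C_2\ge1$. Take $\kappa=C_2$. A point with $|x|>k$ that contributes to $\Gamma_k^j(\kappa)$ then satisfies $\log\ell(x)<kd$. If $d\le0$ there is no such point, and (4.2) gives (4.3).

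Let $d>0$. Put $r_k=\sup\{r\ge1:\log\ell(r)<kd\}$, with $r_k=1$ if the set is empty. By Tonelli's theorem,
$$
\sum_ke^{-k}k^{\mu/2}\log r_k=\int_1^\infty\sum_{k>d^{-1}\log\ell(r)}e^{-k}k^{\mu/2}\,\frac{dr}r\asymp I_\mu .
\tag{5.3}
$$
By (4.2), $N_k(\Gamma_k^j(\kappa))\le Ck^{m/2}(\log2k+\log r_k)$. So $I_m<\infty$ implies (4.3).

Conversely, let $\omega$ maximize the quotient in (5.2). For $r$ larger than some $r_0$, we have $\gamma(r\omega)-j\ge d-C_3/r$, and $|b(r\omega)|$ is continuous and comparable to $r^p$. Given $\kappa$, choose an integer $k_1$ with $k_1d\ge\kappa+C_3$. If $\max(r_0,k+k_1)<r<r_k$, then
$$
\kappa+\log\ell(r)<(k+k_1)d-C_3\le(k+k_1)(\gamma(r\omega)-j).
$$
Thus the values of $\log|b|$ on $\Gamma^j_{k+k_1}(\kappa)$ cover an interval of length at least $p\log r_k-C\log2k$, whenever this number is positive.

Two points whose log-moduli differ by at least $k^{-1/2}$ satisfy $\delta\ge\tanh(\frac1{2\sqrt k})\ge\frac1{3\sqrt k}$. Therefore
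$$
N_{k+k_1}\big(\Gamma^j_{k+k_1}(\kappa)\big)\ge\sqrt k\,(p\log r_k-C\log2k).
$$
By (5.3), condition (4.3) implies $I_1<\infty$. Finally, for $\ell_s$ each $I_\mu$ with $\mu\ge1$ is finite exactly when $s>d$. ∎

**Example 5.3 (A threshold for the Kalman–Bucy model).** Let $n=m=p=1$, $f(x)=-ax$ and $h(x)=\lambda x$, with $a,\lambda>0$. Choose $\eta=a/2$. Then $w$ is a constant multiple of $1/\mu$, where $\mu$ is the invariant density of the signal. So $\|\pi\|^2$ is a constant multiple of $\int\pi^2/\mu=1+\chi^2(\pi\,|\,\mu)$.

The left side of (A2) is a constant minus $\lambda^2x^2/2$, so (A2) holds. Moreover,
$$
G=(a^2+\lambda^2)x^2,\qquad\gamma_*=\frac{2\lambda^2}{a^2+\lambda^2}.
$$

- If $\lambda\le a$, every prior with $\chi^2(\pi_0\,|\,\mu)<\infty$ gives an almost surely continuous function $t\mapsto\chi^2(\pi_t\,|\,\mu)$ on $[0,T]$.
- If $\lambda>a$, some smooth positive prior has $\chi^2(\pi_0\,|\,\mu)<\infty$, while $\limsup_{t\downarrow0}\chi^2(\pi_t\,|\,\mu)=\infty$ almost surely.

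In the second case no other admissible $\eta$ removes the buffer, because $G=(\lambda^2+4a\eta-4\eta^2)x^2$ is largest at $\eta=a/2$. At $\lambda=a$, solutions are almost surely continuous although (3.1) fails. For every $\lambda>0$, the operators $S_t$ are almost surely unbounded in norm as $t\downarrow0$.

**Example 5.4 (The cubic sensor).** Let $n=m=1$, $f=0$, $h(x)=x^3$ and $p=3$. Condition (A2) means $\eta^2<1/32$, and $\gamma_*=2/(1-16\eta^2)$. Take $\eta=1/8$, so that $\gamma_*=8/3$. For radial nondecreasing buffers with the stated behaviour at infinity:

- $\exp(|x|^\alpha)$, with $0<\alpha\le3$, has $(\mathrm P_{\rm all})$ if and only if $\alpha=3$;
- $(\log|x|)^{8/3}(\log\log|x|)^\alpha$ has $(\mathrm P_0)$ if and only if $\alpha>4$;
- $(\log|x|)^{5/3}(\log\log|x|)^\alpha$ has $(\mathrm P_1)$ if and only if $\alpha>5/2$.

The loss in [14] for this system is of order $\exp(\varepsilon x^4)$. The critical moment in Theorem 3.1 is $3/4$.

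## 6. Conclusion

Under (A1) and (A2), the filtering equations lose weight only at time zero. For almost every observation a logarithmic buffer suffices, and some buffer is unavoidable when $\gamma_*>1$. Theorems 4.2 and 4.3 identify all admissible buffers satisfying (2.3). For polynomial systems with $\gamma_*\ge1$, requiring one null set for all data raises the critical power of the logarithm by exactly one.

We have not decided the endpoint $r=2/\gamma_*$ in Theorem 3.1(2). We have also not determined the sharp buffer for the $L^2(0,T;V)$ norm when $\gamma_*\ge1$. For $m\ge2$ the series criterion is exact, but the two integral conditions in Theorem 5.2 differ by a power of $\log\ell$.

## Appendix A. Level crossings of exponential martingales

**Lemma A.1.** *Let $b,b'\ne0$, and let $k,k'\ge1$ be integers. The constants $C_m,c_m>0$ below depend only on $m$.*

1. $\mathbb P\big(\xi(a)>k\text{ for some }a\text{ with }\delta(a,b)<1/(3\sqrt k)\big)\le C_me^{-k}$.
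2. $\mathbb P\big(\xi(b)\ge k,\ \xi(b')\ge k'\big)\le\exp\big(-\tfrac12(k+k')(1+\delta(b,b')^2)\big)$.
3. *Let $\Gamma_k$, $k\ge1$, be finite $k$-separated sets, only finitely many of them nonempty, with $1\le\sum_ke^{-k}\#\Gamma_k\le2$. With probability at least $c_m$, there are $k$ and $b\in\Gamma_k$ with $\xi(b)\ge k$.*

*Proof.* **(1)** Put $\rho=|b|/\sqrt k$ and $t_0=32mk/|b|^2$. The condition on $a$ implies $|a-b|<\rho$ and $|a|>|b|/2$. Suppose that $M_a(t)>e^k$.

If $t\ge t_0$, then $|Y_t|/t>|a|/2>|b|/4$. By time inversion and the Gaussian maximal inequality in each coordinate,
$$
\mathbb P\Big(\sup_{t\ge t_0}|Y_t|/t\ge|b|/4\Big)\le2m\,e^{-|b|^2t_0/(32m)}=2m\,e^{-k}.
$$

If $t\le t_0$, let $\bar M$ be the average of the martingales $M_y$ over the ball $|y-b|<2\rho$. This ball contains $\{|y-a|<\rho\}$. Jensen's inequality on the smaller ball gives
$$
\bar M(t)\ge2^{-m}M_a(t)e^{-\rho^2t/2}\ge2^{-m}e^{-16m}e^k .
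$$
Since $\bar M$ is a nonnegative martingale starting at $1$, it reaches this level with probability at most $2^me^{16m}e^{-k}$.

**(2)** Put $\alpha=(1+\delta(b,b')^2)/2\in[\frac12,1]$. Since $\delta(b,b')|b+b'|\le|b-b'|$, the parallelogram law gives $\alpha|b+b'|^2\le|b|^2+|b'|^2$.

Stop $M_b$ on reaching $e^k$, and stop $M_{b'}$ on reaching $e^{k'}$. Let $Z$ be the $\alpha$-th power of the product of the stopped processes. While both are running, the drift of $Z$ is
$$
\tfrac12\big(\alpha^2|b+b'|^2-\alpha|b|^2-\alpha|b'|^2\big)Z\le0 .
$$
When only one is running, the drift is nonpositive because $\alpha\le1$. So $Z$ is a nonnegative supermartingale starting at $1$. On the event in question it reaches $e^{\alpha(k+k')}$, and the maximal inequality gives the claim.

**(3)** Let $Q$ count the pairs $(k,b)$ with $b\in\Gamma_k$ and $\xi(b)\ge k$. Then $1\le\mathbb EQ\le2$. By Cauchy–Schwarz, it suffices to show $\mathbb EQ^2\le C_m$. By symmetry we need only sum the probabilities in (2) over $k'\le k$, $b'\in\Gamma_{k'}$ and $b\in\Gamma_k$.

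Suppose first that $|b|/|b'|\notin(1/k,k)$. Then $\delta\ge(k-1)/(k+1)$, so $1-\delta^2\le4/k$. The probability is at most $e^4e^{-k-k'}$, and these terms sum to at most $4e^4$.

For the other pairs, the probability is at most $e^{-k'}e^{-(k-k')/2}e^{-k\delta^2/2}$. We claim that for fixed $b'$ and $k$,
$$
\sum_{b\in\Gamma_k,\ 1/k<|b|/|b'|<k}e^{-k\delta(b,b')^2/2}\le C_m .
\tag{A.1}
$$
By scaling, assume $|b'|=1$. The points with $\frac12\le|b|\le2$ are at mutual Euclidean distance at least $1/(3\sqrt k)$, and they satisfy $\delta(b,b')\ge|b-b'|/3$. Their contribution is a Gaussian sum bounded independently of $k$. The remaining points have $\delta\ge1/3$, and by (4.1) there are at most $Ck^{m/2}\log2k$ of them. They contribute at most $Ck^{m/2}e^{-k/18}\log2k$. This proves (A.1).

Summing over $k\ge k'$, and then over $k'$ and $b'$, bounds these terms by $C_m\sum_{k'}e^{-k'}\#\Gamma_{k'}\le2C_m$. ∎
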